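\documentclass[a4paper,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\close}[1]{#1{\downarrow}}
\newcommand{\bwd}{\mathrm{bwd}}
\newcommand{\cpre}{\mathrm{CPre}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\aut}{\mathcal{N}}
\newcommand{\vecs}{\mathcal{V}}
\newcommand{\semi}{\mathbb{S}}

\title{Downsets of Random B\"uchi Automata: Large Antichains, Yet
Polynomial-Time Synthesis Away from Density One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Downsets of Random B\"uchi Automata}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Antichain algorithms for reactive synthesis compute a downset of vectors with
one coordinate per state of a B\"uchi automaton. We analyze this computation on
Tabakov--Vardi random automata with $k$ states, a fixed alphabet $\Sigma$,
constant transition density $r$, and a constant fraction $0<f<1$ of B\"uchi
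states. If $r>1/|\Sigma|$ and each player has at least two moves, then with high
probability the downset has size $2^{k^{\Omega(1)}}$ as a list, as a $k$-d tree,
and as a (covering) sharing tree in any coordinate order. We then show that the
blow-up is avoidable for every $r\neq1$. With probability $1-\varepsilon$, the
counter matrices of \emph{all} words of a suitable length $O(\log k)$, for a
fixed counter bound, factor through a dimension that does not depend on $k$.
Consequently, for $r\neq1$ and with high probability, polynomial time suffices
to represent the downset by a family of low-dimensional downsets, to build an
equivalent deterministic parity automaton, and to solve realizability and
synthesis exactly, with no bound on the counters.

\keywords{Antichain algorithms \and Average-case analysis \and Synthesis}
\end{abstract}

\section{Introduction}
Automata-based verification has to cope with the cost of determinization, which
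for a B\"uchi automaton with $k$ states is $2^{\Theta(k\log k)}$ in the worst
case~\cite{loding,piterman}. Antichain algorithms avoid building the
deterministic automaton. They work with downward-closed sets of configurations
and store only the maximal ones. Such algorithms exist for universality of
finite automata~\cite{ddhr}, for universality and inclusion of B\"uchi
automata~\cite{dr}, and for reactive synthesis~\cite{fjr,acacia}. In synthesis,
a configuration is a vector of $k$ bounded counters.

Cadilhac, Fl\"ugel, P\'erez, and Rao~\cite{cfpr} compared lists, $k$-d trees,
and sharing trees~\cite{zamp,drb} as representations of these downsets,
treating the dimension $k$ as part of the input. Their bounds are for the worst
case. They ask for average-case bounds, and observe that the direct approach
runs into the problem of counting antichains. We put the distribution on the
\emph{automaton} instead, and study the downsets that the algorithm then
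produces. Two questions arise. Does any of the three structures keep these
downsets small? If not, is the difficulty in the synthesis problem, or only in
the representation?

The usual distribution for benchmarking such algorithms is that of Tabakov and
Vardi~\cite{tv05,tv07}, in which each letter labels $rk$ random transitions
(see, e.g.,~\cite{ddhr,dr,cm}). The work on this model that we know of is
mainly experimental. The closest rigorous results concern finite words and other
distributions. Automata with $\Omega(k^2)$ random transitions are easy to
determinize~\cite{bc,cdkn}. In contrast, determinization is superpolynomial on
average for the reversal of a random deterministic automaton~\cite{dfn}, and
even for a random deterministic automaton with one added
transition~\cite{cdkn}. We know of no published average-case bounds for B\"uchi
determinization, for synthesis, or for the antichains used in synthesis.

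\paragraph{Our contributions.}
We answer both questions in the Tabakov--Vardi model, for a fixed alphabet
$\Sigma$, constant density $r$, and a constant positive fraction of B\"uchi
states.
\begin{enumerate}
\item Suppose that $r>1/|\Sigma|$, that each player has at least two moves, and
that the fraction of B\"uchi states is less than one. With high probability, the
downset computed in~\cite{fjr,acacia,cfpr} has size $2^{k^{\Omega(1)}}$ in every
data structure considered in~\cite{cfpr}. This persists if states outside a
giant strongly connected component are removed first (Theorem~\ref{thm:lower}).
\item For $r\neq1$, the dimension collapses after logarithmically many letters.
For a fixed counter bound and every $\varepsilon>0$, there is a constant $d$
such that, with probability $1-\varepsilon$, every word of a suitable length
$O(\log k)$ acts on counter vectors through only $d$ counters
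(Theorem~\ref{thm:rank}).
\item For $r\neq1$ and a fixed counter bound, this yields a representation of
the same downset with polynomial construction and membership time, with high
probability (Theorem~\ref{thm:ds}).
\item For $r\neq1$, determinization into parity automata, realizability, and
synthesis take polynomial time with high probability. These algorithms use no
counter bound and never give a wrong answer (Theorem~\ref{thm:synth}).
\end{enumerate}
The polynomials have degree $O(1+\ln|\Sigma|/|\ln r|)$. Our upper bounds do not
cover $r=1$.

The main step is the second one. Runs through states that branch quickly all
merge, and together need a single counter. The remaining runs are confined to a
small subgraph with few junctions. This division follows the branching-process
duality used to find the diameter of sparse random graphs~\cite{rw}. The
difficulty specific to automata is that many runs on one word may use the same
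transitions at different times. We control this with the critical factorization
theorem, known in algorithms for its role in string matching~\cite{cp}.

\section{Preliminaries}
Let $I$ and $O$ be finite sets of inputs and outputs, let $\Sigma=I\times O$,
and assume $\sigma=|\Sigma|\geq2$. For a word $w$, we write $w[s..t]$ for
$w_s\cdots w_t$, which is empty if $t<s$. A \emph{B\"uchi automaton} is a tuple
$\aut=(Q,q_0,\delta,B)$ with $\delta\subseteq Q\times\Sigma\times Q$ and
$B\subseteq Q$. It accepts the infinite words that have a run from $q_0$
visiting $B$ infinitely often. Throughout, $k=|Q|$. The \emph{weight} of a
finite run $x_0,\dots,x_n$ is the number of $t\geq1$ with $x_t\in B$.

\begin{definition}[Random automaton~\cite{tv05,tv07}]
Let $r>0$ and $0<f\leq1$. Fix $Q$, a state $q_0$, and a set $B$ of
$\lceil fk\rceil$ states. Independently for each letter $a$, the $a$-transitions
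are a uniformly random set of $\lceil rk\rceil$ pairs from $Q\times Q$.
\end{definition}

From now on $\aut$ is this random automaton, and $\rho=\lceil rk\rceil/k^2$.

\paragraph{Antichain algorithms.}
Fix a counter bound $W\in\mathbb{N}$ and let $\vecs=\{-1,0,\dots,W\}^Q$, ordered
componentwise. We write $\close{A}$ for the downward closure of $A$ in $\vecs$.
With $\chi_B$ the indicator function of $B$, define
\begin{align*}
\bwd(\vec v,a)_q&=\max\bigl(-1,\ \min(\{W\}\cup
 \{v_{q'}-\chi_B(q')\mid(q,a,q')\in\delta\})\bigr),\\
\cpre(S)&=S\cap\bigcap_{i\in I}\bigcup_{o\in O}\close{\bwd(S,(i,o))}.
\end{align*}
The downsets $S^0=\vecs$ and $S^{j+1}=\cpre(S^j)$ decrease to a fixed point
$\cpre^*$. This is the set computed in~\cite{fjr,acacia,cfpr}.

It is convenient to describe it by matrices. Let $\semi=\{-1,0,\dots,W+1\}$ be
the semiring whose sum is $\max$, and whose product of $x$ and $y$ is $-1$ if
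either is $-1$ and $\min(x+y,W+1)$ otherwise. All matrix products are over
$\semi$, and vectors are rows. Let $M_w(q,q')$ be the largest weight of a run on
$w$ from $q$ to $q'$, capped at $W+1$, or $-1$ if there is no such run. Then
$M_{ww'}=M_wM_{w'}$.

In a \emph{round}, the input player picks $i\in I$ and then the output player
picks $o\in O$, producing the letter $(i,o)$.

\begin{proposition}\label{pro:game}
For a downset $S\subseteq\vecs$, we have
$\close{\bwd(S,a)}=\{\vec u\in\vecs\mid\vec uM_a\in S\}$. Moreover,
$\vec u\in S^j$ if and only if the output player can play $j$ rounds so that
$\vec uM_x\in\vecs$ for every prefix $x$ of the resulting word.
\end{proposition}
\begin{proof}
For $\vec u,\vec v\in\vecs$, both $\vec u\leq\bwd(\vec v,a)$ and
$\vec uM_a\leq\vec v$ say that $u_q+\chi_B(q')\leq v_{q'}$ whenever $u_q\geq0$
and $(q,a,q')\in\delta$. This gives the first claim. Hence
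$\cpre(S)=S\cap\Phi(S)$, where
$\Phi(S)=\{\vec u\in\vecs\mid\forall i\,\exists o:\vec uM_{(i,o)}\in S\}$.
As $\Phi$ is monotone, the sets $\Phi^j(\vecs)$ decrease, so
$S^j=\Phi^j(\vecs)$.\qed
\end{proof}

\paragraph{Algorithm analysis.}
The parameters $\Sigma$, $r$, and $f$ are constants, and so is $W$ outside
Section~\ref{sec:lower}. All estimates are for sufficiently large $k$.
\emph{With high probability} (w.h.p.) means with probability $1-o(1)$. In the
\emph{binomial model} with parameter $\rho'$, each triple of
$Q\times\Sigma\times Q$ is a transition independently with probability $\rho'$.
We use two standard comparisons.

\begin{proposition}\label{pro:transfer}
\begin{enumerate}
\item[(a)] An event of probability $\eta$ in the binomial model with parameter
$\rho$ has probability $O(k^{\sigma/2}\eta)$ for $\aut$.
\item[(b)] Let $H$ be a set of $o(k)$ triples and let $r'<r$ be constant. Then
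$\Pr[H\subseteq\delta]\leq\rho^{|H|}$. Conditioned on $H\subseteq\delta$, one
can couple $\delta$ with a binomial $\delta'$ of parameter $r'/k$ so that
$\delta'\subseteq\delta$ with probability $1-e^{-\Omega(k)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), $\aut$ is the binomial model conditioned on every letter having
$\lceil rk\rceil$ transitions, an event of probability
$\Omega(k^{-\sigma/2})$. For (b), each triple of $H$ is present with probability
at most $\rho$ given that the previous ones are. For the coupling, order the
$a$-triples outside $H$ at random, and let $\delta$ and $\delta'$ take initial
segments of the appropriate lengths. The first length is at least $rk-o(k)$. The
second is binomial with mean at most $r'k$, so a Chernoff bound applies.\qed
\end{proof}

\section{List-, $k$-d-tree-, and sharing-tree-based algorithms}\label{sec:lower}
In this section, assume $|I|,|O|\geq2$, $f<1$, and $\sigma r>1$. The value $r=1$
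is allowed.

Every data structure of~\cite{cfpr} represents a downset $S$ by a set $A$ with
$\close{A}=S$. Lists and $k$-d trees store the elements of $A$ one by one. A
sharing tree fixes an order of the coordinates and has one layer of labeled
nodes per coordinate. Its paths from the root to the last layer spell the
elements of $A$. In a covering sharing tree, $A$ need not be an antichain.

\subsection{Growing detectors}
Let $t=\lfloor\alpha\ln k\rfloor$ for a small constant $\alpha>0$. We look for
states whose counters record whether the first $t$ letters lie in a given set.

\begin{definition}[Detector]
Let $F\subseteq\Sigma^t$. A \emph{detector} for $F$ consists of a root state and,
for each $w\in F$, a run on $w$ from the root, such that:
\begin{enumerate}
\item the runs contain $1+t|F|$ distinct states in total;
\item among the non-root states, exactly the last state of each run is in $B$;
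\item apart from these last states, no state of the detector has an outgoing
transition other than those of the runs.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:detect}
If $\alpha$ is small enough, then w.h.p.\ $\aut$ has a strongly connected
component $C$ with $\Omega(k)$ states that contains pairwise disjoint detectors
for all $F\subseteq\Sigma^t$ with $1\leq|F|\leq4$.
\end{lemma}
\begin{proof}
Split $Q$ into $Q_1$ and $Q_2$ so that $\sigma r|Q_1|/k$ tends to a limit above
$1$, while $Q_2\cap B$ and $Q_2\setminus B$ both have $\Omega(k)$ states. A
binomial random digraph with constant mean outdegree above $1$ has w.h.p.\ a
strongly connected component of linear size~\cite{karp}. By
Proposition~\ref{pro:transfer}(b), there is thus a constant $\beta>0$ such that
w.h.p.\ the largest component $C_0$ of the automaton induced on $Q_1$ has at
least $\beta k$ states.

Now work in the binomial model with parameter $\rho$. Condition on the
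transitions inside $Q_1$, and assume $|C_0|\geq\beta k$. A \emph{trial} for $F$
picks an unused state of $Q_2$ as root and tests that it has a transition from
$C_0$. It then grows the runs one state at a time. At a state of depth less than
$t$, it tests that the outgoing transitions are exactly as required and lead to
distinct unused states of $Q_2\setminus B$, or of $Q_2\cap B$ in the last step.
At a state of depth $t$, it tests for a transition into $C_0$. The trial stops at
the first failed test. The root and the states added to the runs become used.

Each test concerns triples that have not been examined before. While $o(k)$
states are used, it succeeds with probability at least a constant $\eta>0$. For
instance, when $j\leq4$ successors are required, there are $\Omega(k^j)$ good
outcomes, each of probability at least $\rho^j(1-\rho)^{\sigma k}$. A trial has
at most $4t+2$ tests.

Choose $\alpha$ so that $\sigma^{4t}\leq k^{1/4}$ and
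$\eta^{4t+2}\geq k^{-1/4}$, and make $\lceil\sqrt k\rceil$ trials for each of
the at most $\sigma^{4t}$ sets $F$. This uses $o(k)$ states. The probability that
all trials fail for some $F$ is at most $k^{1/4}\exp(-k^{1/4})$. By
Proposition~\ref{pro:transfer}(a), the probability in $\aut$ that
$|C_0|\geq\beta k$ but some $F$ has no successful trial is $o(1)$. The detectors
found lie in the component $C\supseteq C_0$.\qed
\end{proof}

\subsection{The size of the fixed point}
Detectors let us embed the independent sets of a grid into $\cpre^*$. The last
step below is the usual induced-matching argument from lower bounds for decision
diagrams (cf.~\cite{acms}).

\begin{theorem}\label{thm:lower}
Let $|I|,|O|\geq2$, $0<f<1$, and $r>1/\sigma$. There is $c>0$ such that w.h.p.\
the following holds, with $C$ as in Lemma~\ref{lem:detect}. Restrict $\aut$ to
any set of states containing $C$, let $W\geq0$ be arbitrary, and let
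$\close{A}=\cpre^*$. Then $|A|\geq2^{k^c}$, and every sharing tree for $A$, in
any order of the coordinates, has at least $2^{k^c}$ nodes.
\end{theorem}
\begin{proof}
For a family $\mathcal F$ of sets with detectors, let $\vec u(\mathcal F)$ be $W$
on the roots of these detectors and $-1$ elsewhere. For words $x$ shorter than
$t$, we have $\vec u(\mathcal F)M_x\in\vecs$. For $w\in\Sigma^t$, the vector
$\vec u(\mathcal F)M_w$ has an entry $W+1$ if $w\in\bigcup\mathcal F$, and is
$-1$ everywhere otherwise. By Proposition~\ref{pro:game},
$\vec u(\mathcal F)\in\cpre^*$ if and only if the output player can keep the
word of the first $t$ rounds out of $\bigcup\mathcal F$.

Fix distinct outputs $o_0,o_1$. For $e\in I^t$ and $b\in\{0,1\}$, let
\[
w(e,b)=(e_1,o_0)\cdots(e_{t-1},o_0)(e_t,o_b).
\]
Let $\mathcal F_0$ consist of the singletons of all other words in $\Sigma^t$.
Take the $n\times n$ grid with $n=\lfloor2^{(t-1)/2}\rfloor=k^{\Omega(1)}$. Name
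its at most $2^t$ edges by distinct elements of $I^t$, and properly color its
vertices with $0$ and $1$. For a vertex $v$ of color $b$, let
$F_v=\{w(e,b)\mid e\text{ is incident to }v\}$. For a set $Z$ of vertices, let
$\vec u_Z=\vec u(\mathcal F_0\cup\{F_v\mid v\in Z\})$.

To avoid $\bigcup\mathcal F_0$, the output player must play $o_0$ for $t-1$
rounds, and may then choose between $w(e,0)$ and $w(e,1)$ knowing $e$. Both are
forbidden exactly when $e$ is an edge inside $Z$. Therefore
\begin{equation}\label{eq:indep}
\vec u_Z\in\cpre^*\iff Z\text{ is independent.}
\end{equation}

An order of the coordinates orders the grid vertices through the roots of their
detectors. Let $X$ be the shortest prefix that meets every row. If $X$ contains
no whole row, then every row has an edge leaving $X$. Otherwise, since the row
met last has just one vertex in $X$, at least $n-1$ columns have an edge leaving
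$X$. Take one such edge per row, or per column, and keep those whose row or
column has the more frequent parity. We get an induced matching
$a_1b_1,\dots,a_mb_m$ with $m\geq(n-1)/2$, $a_j\in X$, and $b_j\notin X$.

For $J\subseteq\{1,\dots,m\}$, the set
$Z_J=\{a_j\mid j\in J\}\cup\{b_j\mid j\notin J\}$ is independent. So some
$\vec v_J\in A$ is at least $\vec u_{Z_J}$. Suppose that the paths of $\vec v_J$
and $\vec v_{J'}$ meet in the layer of the last vertex of $X$, and that
$j\in J\setminus J'$. Following the first path up to that layer and the second
afterwards gives an element of $A$ that is at least $\vec u_{\{a_j,b_j\}}$. This
contradicts~\eqref{eq:indep}. Hence that layer has at least $2^m$ nodes, and the
$2^m$ vectors $\vec v_J$ are distinct.\qed
\end{proof}

The theorem applies to $\aut$ itself. If $q_0$ can reach $C$, it also applies
after deleting all states that are unreachable or have empty language. It bounds
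the time of any execution that computes $\cpre^*$ with these structures, but not
of one that stops before reaching the fixed point.

\section{Factorizations of bounded dimension}\label{sec:rank}
Henceforth $r\neq1$ and $0<f\leq1$. A \emph{factorization of dimension $d$} of
$M_w$ is a pair $L_w\in\semi^{Q\times d}$, $R_w\in\semi^{d\times Q}$ with
$M_w=L_wR_w$. We will find factorizations of bounded dimension for all words of
length $T$, where
\begin{gather*}
\gamma=|\ln r|,\qquad\theta=e^{-\gamma/2},\qquad
h=\lceil4\ln k/\gamma\rceil,\qquad T=17h,\\
\ell=\lceil\sqrt{\ln k}\rceil,\qquad s=\lceil\ln^2k\rceil.
\end{gather*}
Note that $k\theta^h\leq1/k$ and $\sigma^T=O(k^{68\ln\sigma/\gamma})$.

\subsection{Thin and fat states}
\begin{definition}[Thin and fat]
A state $x$ is \emph{fat} for $u\in\Sigma^\ell$ if $r>1$ and more than $\ell s$
states can be reached from $x$ by prefixes of $u$, including the empty one.
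Otherwise it is \emph{thin} for $u$.
\end{definition}

For $r<1$ all states are thin. For $r>1$, thinness is unlikely enough that runs
through thin states behave as if the density were below $1$.

\begin{lemma}\label{lem:thin}
There is a constant $0<\kappa\leq1$ with $r\kappa<\theta$ and the following
property. Let $H$ be a set of triples and $X$ a set of states, both of size at
most $\ln^3k$, and let $u_x\in\Sigma^\ell$ for $x\in X$. Then
\[
\Pr[H\subseteq\delta\text{ and every $x\in X$ is thin for $u_x$}]
\leq2\rho^{|H|}\kappa^{|X|}.
\]
\end{lemma}
\begin{proof}
For $r<1$, take $\kappa=1$ and apply Proposition~\ref{pro:transfer}(b). For
$r>1$, take $\kappa=r^{-7/4}$, so that $r\kappa<r^{-1/2}=\theta$.

Let $g(y)=e^{-r(1-y)}$ be the generating function of the Poisson law with mean
$r$. Since $r-1/r\geq2\ln r$, we have $g(r^{-2})\leq r^{-2}$. As $g$ is strictly
convex and $g(1)=1$, it follows that $g(\kappa)<\kappa$. By continuity, the same
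inequality holds for the law $\nu$ of $\min(\mathrm{Poisson}(r_0),\Delta)$, for
some $r_0<r$ and some integer $\Delta$. The Galton--Watson process with offspring
law $\nu$ therefore dies out with probability less than $\kappa$. On survival it
almost surely grows at a fixed exponential rate, since $\nu$ is
bounded~\cite[Ch.~I]{an}. As $\ln(\ell s)=o(\ell)$, its generation $\ell$ has at
most $\ell s$ members with probability less than $\kappa$.

Condition on $H\subseteq\delta$, and take $\delta'$ from
Proposition~\ref{pro:transfer}(b) with $r_0<r'<r$. For each $x\in X$ in turn,
search $\delta'$ breadth-first from $x$ along $u_x$. Admit as children only
states outside $X$ that no search has found yet, and stop once the current
search has $\ell s+1$ states. No triple is examined twice, and $o(k)$ states are
found in total. Until a search stops, the number of children of a state is
binomial with parameters $k-o(k)$ and $r'/k$, which stochastically dominates
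$\nu$. So, whatever happened earlier, each search fails to find $\ell s+1$ states
with probability at most $\kappa$. All of $X$ is thus thin with conditional
probability at most $\kappa^{|X|}+e^{-\Omega(k)}\leq2\kappa^{|X|}$.\qed
\end{proof}

\subsection{Growing cores}
Let $z$ be a word with $4h\leq|z|\leq7h$, and put $n=|z|-\ell$. A \emph{thin
segment} of length $c$ is a run $x_t,\dots,x_{t+c}$ on $z[t+1..t+c]$, with
$0\leq t<t+c\leq n$, in which each $x_j$ is thin for $z[j+1..j+\ell]$. A
\emph{thin run} on $z$ is a thin segment from time $0$ to time $n$. The
\emph{middle} of $z$ is $z^\circ=z[h+1..n-h]$.

The \emph{core} of $z$ is a labeled graph with states $V$ and transitions $H$,
both initially empty. As long as possible, and breaking ties by any fixed rule,
add to it a thin segment of one of the following kinds, called a \emph{piece}.
\begin{description}
\item[Path.] Its length is $h$, and its states are distinct and outside $V$.
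\item[Cycle.] Its length is at most $h$, its two ends coincide, and its states
are otherwise distinct. All of them are outside $V$.
\item[Ear.] Its length is at most $h+1$, both ends are in $V$, its inner states
are distinct and outside $V$, and its first transition is not in $H$.
\end{description}
The transitions of a piece are distinct and new, so the construction ends. We
call paths and ears \emph{open} pieces.

\begin{lemma}\label{lem:confine}
Between times $h$ and $n-h$, every thin run on $z$ uses only transitions of the
core.
\end{lemma}
\begin{proof}
Any $h+1$ consecutive states of the run include a state of $V$. Otherwise they
would form a path, or a closest repetition among them would give a cycle, and
the construction could continue. So the run visits $V$ at a time at most $h$ and
at a time at least $n-h$, and consecutive visits are at most $h+1$ apart. The
states strictly between two consecutive visits are distinct, since no cycle can
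be added. Since no ear can be added, the first transition between these visits
is in $H$. Its target is in $V$, so it is the only transition between them.\qed
\end{proof}

An integer $1\leq p\leq|z|$ is a \emph{period} of $z$ if $z_j=z_{j+p}$ whenever
both are defined. We write $\per(z)$ for the least period.

\begin{lemma}\label{lem:core}
There are constants $c_0>0$ and $\zeta>1$, depending only on $r$, with the
following property. Let $b\in\mathbb N$ be fixed, let $0\leq\lambda\leq\ln^2k$,
and let $z$ have period $p$. The probability that the core of $z$ has more than
$b$ open pieces, or cycle pieces of total length more than $\lambda$, is at most
\[
e^{c_0p}\bigl(k^{-(b+1)/2}+\zeta^{-\lambda}\bigr).
\]
\end{lemma}
\begin{proof}
Stop the construction when one of the two limits is first exceeded. It then has
$b'\leq b+1$ open pieces and cycles of total length $\lambda'\leq\lambda+h$, with
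$b'=b+1$ or $\lambda'>\lambda$. In particular, it has at most $\ln^3k$ states and
at most $\ln^3k$ transitions.

We take a union bound over the possible outcomes of this size. An outcome is
described by the unordered set of its cycles and the sequence of its open
pieces. A piece is described by its states and its starting time modulo $p$. The
latter determines its labels and the words for which its states must be thin.
Give a piece with $c$ transitions and $c'$ new states the \emph{mass}
$\rho^c\kappa^{c'}$. By Lemma~\ref{lem:thin}, an outcome has probability at most
twice the product of the masses of its pieces.

We have $k\rho\kappa\leq\theta$. Hence the cycles of length $c$ have total mass
at most $p\theta^c$, and the paths have total mass at most
$pk\theta^h\leq p/k$. Given the cycles and the earlier open pieces, an ear has at
most $\ln^6k$ possible pairs of ends. So the ears have total mass at most
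\[
p\ln^6k\sum_{c\geq1}k^{c-1}\rho^c\kappa^{c-1}
\leq\frac{p\rho\ln^6k}{1-\theta}.
\]
Since $p\leq7h$, the choices for each successive open piece have total mass at
most $k^{-2/3}$. With $\zeta=\theta^{-1/2}$, we obtain
\[
\sum_{\text{outcomes}}\Pr[\text{outcome}]\,k^{b'/2}\zeta^{\lambda'}
\leq2\exp\Bigl(p\sum_{c\geq1}\theta^{c/2}\Bigr)\sum_{j\geq0}k^{-j/6}
\leq e^{c_0p}
\]
for a suitable $c_0$. Here the exponential bounds the sum over sets of cycles,
by $\prod(1+y)\leq\exp(\sum y)$. Every outcome that exceeds a limit has
$k^{b'/2}\zeta^{\lambda'}\geq\min(k^{(b+1)/2},\zeta^\lambda)$, and the claim
follows.\qed
\end{proof}

\subsection{Counting thin runs}
A core with $O(\log k)$ states could still carry logarithmically many runs, one
behind the other. To rule this out, we inspect the runs at a well-chosen time.

An integer $e\geq1$ is a \emph{local period} of a word $y$ at a position $c$ if
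$y_j=y_{j+e}$ for all $c-e<j\leq c$ for which both letters are defined. The
\emph{critical factorization theorem} states that every nonempty word $y$ has a
position $0\leq c<|y|$ at which all local periods are at least
$\per(y)$~\cite[Ch.~8]{lothaire},~\cite{cp}.

\begin{lemma}\label{lem:spacing}
Suppose that the core of $z$ has at most $b$ open pieces and cycle pieces of
total length at most $\lambda$. Then, at some time, the thin runs on $z$ together
occupy at most
\[
5b+\frac{b(h+1)+\lambda}{\per(z^\circ)}
\]
states.
\end{lemma}
\begin{proof}
Call the at most $2b$ ends of ears \emph{junctions}. Any other state of the core
is incident only to transitions of the piece that introduced it. So it has at
most one incoming and one outgoing transition in $H$. The states introduced by
an open piece form one directed path, possibly empty, and deleting a state
increases the number of directed paths by at most one. Deleting the junctions
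therefore leaves disjoint directed cycles and at most $3b$ directed paths.

Let $y=z^\circ$, let $c$ be given by the critical factorization theorem, and
consider time $h+c$. By Lemma~\ref{lem:confine}, all thin runs are then in $V$.
Suppose that two of them, possibly equal, are in states $x$ and $x'$. Suppose
also that the core has a walk from $x$ to $x'$ that contains no junction, of
length $e\geq1$ and with label $v$.

The first run has to follow this walk forwards, for $e$ steps or until time
$n-h$. Traced backwards, the second run has to follow it too, for $e$ steps or
until time $h$. Thus, for $1\leq j\leq e$, each of $y_{c+j}$ and $y_{c-e+j}$
equals $v_j$ whenever it is defined. So $e$ is a local period at $c$, and
$e\geq\per(y)$.

It follows that a remaining cycle with $m$ states has at most $m/\per(y)$
occupied states, and a remaining path with $m$ states has at most
$1+m/\per(y)$. Adding the junctions and using $|V|\leq b(h+1)+\lambda$ gives the
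bound.\qed
\end{proof}

If $\per(z^\circ)$ is of order $\log k$, this bound is a constant. If it is much
smaller, then there are few choices for $z^\circ$, and Lemma~\ref{lem:core} gives
a correspondingly smaller core.

\begin{proposition}\label{pro:bottleneck}
For every $\varepsilon>0$ there is $d_0=d_0(\sigma,r,\varepsilon)$ such that the
following holds with probability at least $1-\varepsilon$. For every
$z\in\Sigma^{7h}$, there is a time at which the thin runs on $z$ occupy at most
$d_0$ states.
\end{proposition}
\begin{proof}
Let $K=\sigma e^{c_0}$ and $p_0=\min(h,\lfloor\ln k/(4\ln K)\rfloor)$, so that
$p_0=\Theta(\log k)$.

Choose constants $b$ and $c_1$ with
$K^{7h}(k^{-(b+1)/2}+\zeta^{-c_1h})=o(1)$. Apply Lemma~\ref{lem:core} to all
$z\in\Sigma^{7h}$, with $p=7h$ and $\lambda=c_1h$. W.h.p.\ all these cores
respect both limits. Lemma~\ref{lem:spacing} then gives a constant bound for
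every $z$ with $\per(z^\circ)>p_0$.

Next, consider the words $y$ of length $5h-\ell$ with $p=\per(y)\leq p_0$. There
are at most $\sigma^p$ of them for each $p$. Apply Lemma~\ref{lem:core} to each,
allowing no open piece and taking $\lambda=d_1p$. The total probability of
failure is at most
\[
\sum_{p=1}^{p_0}K^p\bigl(k^{-1/2}+\zeta^{-d_1p}\bigr)
\leq p_0k^{-1/4}+\sum_{p\geq1}(K\zeta^{-d_1})^p,
\]
which is below $\varepsilon/2$ for a large constant $d_1$.

For these words, $\per(y^\circ)=p$. Indeed, by the Fine--Wilf
theorem~\cite{lothaire}, a word with periods $p$ and $p'$ and length at least
$p+p'$ has period $\gcd(p,p')$. Since $|y^\circ|=3h-2\ell\geq2p$, the least
period of $y^\circ$ divides $p$. It is then also a period of $y$, so it equals
$p$.

By Lemma~\ref{lem:spacing}, the thin runs on $y$ therefore occupy at most $d_1$
states at some time. Every thin run on $z$ contains a thin run on $z^\circ$
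starting at time $h$, and $|z^\circ|=5h-\ell$. This covers all $z$ with
$\per(z^\circ)\leq p_0$.\qed
\end{proof}

\subsection{Connecting fat states}
Reversing all transitions preserves the distribution of $\delta$. Say that a
state is \emph{co-fat} for $u$ if it is fat for the reversal of $u$ in the
reversed automaton.

\begin{lemma}\label{lem:connect}
Let $r>1$. W.h.p.\ the following holds for all $w\in\Sigma^T$, all
$0\leq t\leq7h-\ell$, and all $10h+\ell\leq t'\leq T$. If $x$ is fat for
$w[t+1..t+\ell]$ and $y$ is co-fat for $w[t'-\ell+1..t']$, then some run on
$w[t+1..t']$ from $x$ to $y$ has weight more than $W$.
\end{lemma}
\begin{proof}
There are $k^{O(1)}$ tuples $(w,t,t',x,y)$. By
Proposition~\ref{pro:transfer}(a), it suffices to show that a fixed tuple
violates the claim with probability $k^{-\omega(1)}$ in the binomial model with
parameter $\rho$.

Compute, layer by layer, the states reached from $x$ along $w[t+1..t+\ell]$.
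Stop as soon as the current layer has $s$ states that are in no earlier layer.
If $x$ is fat, this happens. We then have a \emph{seed} of $s$ states, at a time
at most $7h$, none of which has been expanded forwards. In the same way, if $y$
is co-fat, a backward search gives a seed of $s$ states at a time at least $10h$,
none of which has been expanded backwards. Call the at most $2(\ell s+1)$ states
found by the two searches \emph{used}.

Throughout the proof, a triple has been examined only if its source has been
expanded forwards or its target has been expanded backwards. Only used states
are expanded. Hence every triple examined below is examined for the first time.

Starting from the first seed, expand the current layer, of size $m$, by
examining the triples from it to unused states that carry the next letter of $w$.
Keep $\min(\lceil\sqrt r\,m\rceil,\lceil k^{2/3}\rceil)$ of the states hit as the
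next layer, and mark them as used. Only $O(Tk^{2/3})=o(k)$ states are ever used.
So the number of states hit is binomial with mean $(1-o(1))rm$, and a step fails
with probability $e^{-\Omega(m)}\leq e^{-\Omega(s)}$. Continue until time
$9h-W-2$. This takes at least $h$ steps, and $r^{h/2}\geq k^2$, so the layer then
has $\lceil k^{2/3}\rceil$ states.

Take $W+1$ more steps, admitting only states of $B$ and keeping
$\lceil fm/2\rceil$ of them each time. Each step again fails with probability
$e^{-\Omega(m)}$. At time $9h-1$ we have $\Omega(k^{2/3})$ states, each reached
from $x$ by a run of weight more than $W$.

Now grow the second seed backwards through unused states, at rate $\sqrt r$ as
before, to obtain $\lceil k^{2/3}\rceil$ states at time $9h$. The
$\Omega(k^{4/3})$ triples with label $w_{9h}$ between the two final layers are
unexamined. They are all absent with probability $\exp(-\Omega(k^{1/3}))$. The
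total probability of failure is $Te^{-\Omega(s)}=k^{-\omega(1)}$.\qed
\end{proof}

\subsection{The factorization}
\begin{theorem}\label{thm:rank}
Let $r\neq1$, $f>0$, and $W$ be fixed. For every $\varepsilon>0$ there is
$d=d(\sigma,r,\varepsilon)$ such that, for large $k$ and with probability at
least $1-\varepsilon$, every $M_w$ with $w\in\Sigma^T$ has a factorization of
dimension at most $d$. With the same probability, one algorithm, independent of
$\varepsilon$, finds all these factorizations in time $\sigma^Tk^{O(1)}$.
\end{theorem}
\begin{proof}
Assume the conclusion of Proposition~\ref{pro:bottleneck}, with $\varepsilon/3$,
for both $\aut$ and its reversal. If $r>1$, also assume that of
Lemma~\ref{lem:connect}. Fix $w\in\Sigma^T$.

Choose a time $t_1$ at which the set $X_1$ of states occupied by thin runs on
$w[1..7h]$ is smallest. Let $U_1$ be the set of states that, for some
$0\leq t\leq7h-\ell$, reach by $w[1..t]$ a state that is fat for
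$w[t+1..t+\ell]$. Define $t_2$, $X_2$, and $U_2$ symmetrically from the last $7h$
letters of $w$ and the reversed automaton, with $t_2$ measured from the start of
$w$. Then $|X_1|,|X_2|\leq d_0$. Let $E(q,q')$ be $W+1$ on $U_1\times U_2$ and
$-1$ elsewhere. Writing $\otimes$ for the product of $\semi$, we claim that
\[
M_w(q,q')=\max\Bigl(E(q,q'),\
\max_{j\in\{1,2\},\,x\in X_j}
M_{w[1..t_j]}(q,x)\otimes M_{w[t_j+1..T]}(x,q')\Bigr).
\]

Each product on the right is at most $M_w(q,q')$. So is $E(q,q')$: for $r>1$
this is Lemma~\ref{lem:connect}, and for $r<1$ the set $U_1$ is empty.
Conversely, take a run on $w$ from $q$ to $q'$. If $q\notin U_1$, then it begins
with a thin run on $w[1..7h]$, so it is in $X_1$ at time $t_1$. If
$q'\notin U_2$, then it is in $X_2$ at time $t_2$. In the remaining case,
$E(q,q')=W+1$. This proves the claim.

Each term, including $E$, is the product of a column and a row. We thus have a
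factorization of dimension at most $2d_0+1$. Fatness is tested by breadth-first
search. The sets $X_j$ and $U_j$ are then found by reachability in the graph of
pairs (state, time), in time $k^{O(1)}$ per word.\qed
\end{proof}

The dependence of $d$ on $\varepsilon$ is necessary. For a letter $a$, the number
of states whose only outgoing $a$-transition is a loop is asymptotically Poisson
with mean $re^{-r}$, by its factorial moments. Any $d+1$ such states give a
submatrix of $M_{a^T}$ that is nonnegative exactly on the diagonal, and this has
no factorization of dimension $d$.

\section{Factorization-based downset algorithms}\label{sec:ds}
For the algorithms, let $d=\lceil\ln\ln k\rceil$. Compute the matrices of
Theorem~\ref{thm:rank}, and check that all have dimension at most $d$ and satisfy
$L_wR_w=M_w$. Since $d$ tends to infinity, the check succeeds w.h.p. If it fails,
we run a standard exponential algorithm, so the answers are correct on all
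inputs. From now on assume that it succeeds, and pad all factorizations to
dimension $d$ with entries $-1$.

\subsection{Growing factored downsets}
\begin{definition}[Factored form]
For a downset $S\subseteq\vecs$, a word $w\in\Sigma^T$, and a word $x$ with
$|x|\leq T$, let
\[
D_{w,x}(S)=\{\vec y\in\semi^d\mid\vec yR_wM_x\in S\}.
\]
The \emph{factored form} of $S$ is the family of all $D_{w,x}(S)$ with $|x|<T$.
\end{definition}

This family consists of at most $\sigma^{2T}$ downsets of dimension $d$. Each has
at most $(W+3)^d=(\log k)^{O(1)}$ elements, so lists suffice to store them. The
factored form of $\vecs$ is computed by trying all $\vec y$.

\subsection{The union and intersection operations}
As $D_{w,x}$ takes preimages, it commutes with union and intersection. Together
with Proposition~\ref{pro:game}, this gives
\begin{align*}
D_{w,x}(\cpre(S))&=D_{w,x}(S)\cap\bigcap_{i\in I}\bigcup_{o\in O}D_{w,x(i,o)}(S)
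&&\text{if }|x|<T,\\
D_{w,x}(S)&=\{\vec y\mid\vec yR_wL_x\in D_{x,\epsilon}(S)\}
&&\text{if }|x|=T,
\end{align*}
where $\epsilon$ is the empty word. The second line is the identity
$M_x=L_xR_x$. So the factored form of $\cpre(S)$ can be computed from that of $S$
alone, by operations in dimension $d$.

The factored forms of $S^0,S^1,\dots$ decrease, and once two consecutive ones
agree, so do all later ones. They are therefore constant from some index
$J\leq\sigma^{2T}(W+3)^d$ on.

\subsection{The membership problem}
A factored form does not determine an arbitrary downset, but it does determine
the fixed point. Let $j\geq0$. By Proposition~\ref{pro:game},
$\vec u\in S^{j+T}$ if and only if the output player can play $T$ rounds so that
the resulting word $w$ satisfies
\[
\vec uM_x\in\vecs\text{ for all prefixes $x$ of $w$},
\qquad\text{and}\qquad\vec uL_w\in D_{w,\epsilon}(S^j).
\]
This is decided by evaluating a game tree with $\sigma^T$ leaves. The condition
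is the same for all $j\geq J$, so $S^{J+T}=\cpre^*$. We have proved the
following.

\begin{theorem}\label{thm:ds}
Let $r\neq1$, $f>0$, and $W$ be fixed. W.h.p.\ each of the following is at most
$k^{O(1+\ln\sigma/|\ln r|)}$: the number of iterations of $\cpre$ needed to reach
$\cpre^*$, the time to build the factored form of $\cpre^*$, and the time to
decide from it whether any given vector is in $\cpre^*$.
\end{theorem}

\subsection{Discussion}
When the assumptions of Theorems~\ref{thm:lower} and~\ref{thm:ds} both hold, the
sizes of $\cpre^*$ compare as follows, w.h.p.
\begin{center}
\begin{tabular}{l|c}
\textbf{Representation}&\textbf{Size}\\\hline
Lists and $k$-d trees&\rule{0pt}{3ex}$2^{k^{\Omega(1)}}$\\
Sharing trees and covering sharing trees, in any order\ \ &$2^{k^{\Omega(1)}}$\\
Factored form&$k^{O(1)}$
\end{tabular}
\end{center}
The iteration is short and membership in its result is easy. On these inputs,
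the superpolynomial cost of computing the fixed point with antichains is
therefore due to the representation.

\section{Realizability without a counter bound}
\subsubsection{The task.}
The players now play infinitely many rounds. The goal of the output player is
either that $\aut$ rejects the resulting word or that $\aut$ accepts it. The
first goal is the one that $\cpre^*$ approximates by bounding the visits to $B$.
\emph{Realizability} asks whether the output player has a winning strategy.
\emph{Synthesis} asks for a finite-state machine implementing one. We treat both
goals.

\subsubsection{The algorithm.}
Take the factorizations of Section~\ref{sec:ds} for $W=0$. Then
$\semi=\{-1,0,1\}$, and an entry of $M_w$ records whether there is a run and
whether there is one that visits $B$. Call an infinite sequence over $\semi$
\emph{good} if it has no $-1$ and infinitely many $1$s.

Cut an infinite word into blocks $w^1,w^2,\dots$ of length $T$. The word is
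accepted if and only if there are states $q_1,q_2,\dots$ for which the sequence
of entries $M_{w^n}(q_{n-1},q_n)$ is good. Goodness is preserved when each entry
of a matrix product is replaced by two factors that attain its maximum. It is
also preserved when consecutive pairs of factors are replaced by the
corresponding entries of the products. Hence the word is accepted if and only if
some sequence
\[
L_{w^1}(q_0,j_1),\ R_{w^1}(j_1,q_1),\ L_{w^2}(q_1,j_2),\ R_{w^2}(j_2,q_2),\ \dots
\]
is good. By the same argument, this holds if and only if some sequence
\[
L_{w^1}(q_0,j_1),\ (R_{w^1}L_{w^2})(j_1,j_2),\ (R_{w^2}L_{w^3})(j_2,j_3),\ \dots
\]
is good. In this last condition, only indices in $\{1,\dots,d\}$ are guessed.

A deterministic transducer with $O(\sigma^{2T})$ states can produce these
$d\times d$ matrices, one per block, by remembering the previous block and the
current partial block. For the first block, it outputs the matrix whose rows all
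equal row $q_0$ of $L_{w^1}$. The existence of a good sequence is checked by a
B\"uchi automaton over the alphabet $\semi^{d\times d}$ with states
$\{1,\dots,d\}\times\{0,1\}$. It starts in $(1,0)$. On a matrix $G$, it may move
from $(j,b)$ to $(j',G(j,j'))$ whenever $G(j,j')\geq0$. Its B\"uchi states are
those with second component $1$.

Piterman's construction~\cite{piterman} turns this small automaton into a
deterministic parity automaton with $2^{O(d\log d)}$ states and $O(d)$
priorities. The alphabet has $3^{d^2}$ letters, so this takes time $k^{o(1)}$.
Compose the result with the transducer, leaving its state and priority unchanged
inside a block. We obtain a deterministic parity automaton for the language of
$\aut$ with $\sigma^{2T}k^{o(1)}$ states.

Either goal now defines a parity game of that size with $O(\log\log k)$
priorities. Parity games with $N$ vertices and at most $\log N$ priorities can be
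solved in time polynomial in $N$~\cite{cjkls}, and we may pad ours so that
$N\geq k$. A positional winning strategy is found by fixing the output player's
moves one vertex at a time and solving the game again. Together with the parity
automaton, it forms the required machine.

\begin{theorem}\label{thm:synth}
Let $r\neq1$ and $f>0$ be fixed. There is an algorithm that, on every B\"uchi
automaton over $\Sigma$, builds an equivalent deterministic parity automaton,
decides realizability for either goal, and outputs a winning machine when one
exists. On the random automaton $\aut$, w.h.p.\ it runs in time
$k^{O(1+\ln\sigma/|\ln r|)}$ and the parity automaton has $O(\log\log k)$
priorities.
\end{theorem}

\section{Conclusion}
On Tabakov--Vardi automata of constant density $r\neq1$, B\"uchi determinization
and synthesis take polynomial time with high probability, because all long words
act through few counters. Under the assumptions of Theorem~\ref{thm:lower},
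lists, $k$-d trees, and sharing trees cannot take advantage of this when they
store the fixed point.

Several questions remain. We do not know whether synthesis takes polynomial time
with high probability at $r=1$, or when the alphabet grows with $k$. Our
exponents are large and not optimized, and we have not implemented the
algorithms. Finally, automata obtained from LTL formulas are far from random, and
most antichains measured in~\cite{cfpr} are small. The algorithms of the last two
sections apply to any automaton for which factorizations can be found, so it
would be useful to measure their dimension on the instances that antichain tools
currently fail to solve.

\end{document}
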